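\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\TS}{\mathtt{TS}}
\newcommand{\M}{\mathtt{M}^\star}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\unif}{\mathsf{U}}
\newcommand{\Expert}{\mathsf{Expert}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Online Learning of Neural Networks:\\ A Tight Mistake Bound in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online learning of sign networks on the unit ball of $\R^d$, when the
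first hidden layer has margin $\gamma$ on the input sequence. Daniely, Mehalel and
Mossel placed the optimal mistake bound between the totally-separable-packing number
$\TS(d,\gamma)$ and $\tilde O(\TS(d,\gamma)/\gamma^2)$, and asked for its correct
order. For $\gamma\le1/4$ their bounds differ by a factor of order
$d\gamma^{-2}\log(1/\gamma)$.

We answer the question in high dimension. For every margin $\gamma$ and every
$d\ge C\gamma^{-3}\log(2/\gamma)$, the optimal mistake bound is
$\Theta(\TS(d,\gamma))$, with universal constants. In the remaining dimensions we
obtain $O(\TS\log\TS)$. The proof rests on two geometric results. A nearly largest
totally separable packing is concentrated in a shell of width $O(\gamma^2)$, and
hyperplanes passing near the origin can be pruned to a family much smaller than
$\TS(d,\gamma)$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

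A feedforward network with sign activations, of arbitrary depth and width, computes an
unknown function $\Phi^\star$ from the unit ball of $\R^d$ to a finite set $\cY$ of at
least two labels. In round $t$ an adversary presents an instance $x_t$, a deterministic
learner guesses its label, and $y_t=\Phi^\star(x_t)$ is revealed. The only assumption is
a \emph{margin} $\gamma\in(0,1]$: each hyperplane of the first hidden layer is at
distance at least $\gamma$ from each instance. Let $\M(d,\gamma)$ be the least number of
mistakes that a learner can guarantee over all such networks and sequences.

Daniely, Mehalel and Mossel \cite{DMM} related this game to a packing problem. Let
$\TS(d,\gamma)$ be the largest size of a subset of the unit ball in which every two
points are separated by a hyperplane at distance at least $\gamma$ from the whole
subset. Their main theorem, with its logarithm written out
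\cite[Theorem~1.1 and Section~5]{DMM}, gives
\begin{equation}\label{eq:dmm}
\TS(d,\gamma)\;\le\;\M(d,\gamma)\;\le\;
O\!\left(\frac{\TS(d,\gamma)}{\gamma^2}\log\frac{2\TS(d,\gamma)}{\gamma^2}\right).
\end{equation}
Closing this gap is the first of their open questions. The gap grows with the dimension
even when the margin is fixed. Indeed, $\log\TS(d,\gamma)=\Theta(d\log(1/\gamma))$ for
$\gamma\le 1/4$ (see Section~\ref{sec:ts}), so the two sides of \eqref{eq:dmm} differ by
a factor of order $d\gamma^{-2}\log(1/\gamma)$.

\subsection{Main results}

\subsubsection{A tight characterization}

In high dimension the lower bound of \eqref{eq:dmm} is the correct one.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that for every finite label set with at least two
labels, every $\gamma\in(0,1]$, and every $d\ge C\gamma^{-3}\ln(2/\gamma)$,
\[
\TS(d,\gamma)\;\le\;\M(d,\gamma)\;\le\;C\cdot\TS(d,\gamma).
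\]
\end{theorem}

Both the factor $\gamma^{-2}$ and the logarithm disappear. For two labels,
$\TS(d,\gamma)$ is the VC dimension of the underlying partial concept class and
$\M(d,\gamma)$ is its Littlestone dimension \cite{Lit,AHHM}. The theorem says that these
agree up to a universal factor. We prove this without determining $\TS(d,\gamma)$, for
which the available estimates are exponentially far apart. The constant $C$ that we
obtain is very large, and the learner is not computationally efficient.

We do not obtain a constant factor below the stated dimension. There, a much simpler
argument still removes the factor $\gamma^{-2}$.

\begin{theorem}\label{thm:all}
For all $d\ge1$ and $\gamma\in(0,1]$, we have
$\M(d,\gamma)=O\big(\TS(d,\gamma)\log(2\TS(d,\gamma))\big)$.
\end{theorem}

Both theorems are proved in Section~\ref{sec:char}. Section~\ref{sec:adapt} shows that
the learner need not know $\gamma$.

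\subsubsection{Geometry of large packings}

It is convenient to rescale the margin to $1/2$, so that instances lie in the ball $B_R$
of radius $R=1/(2\gamma)$ about the origin. Write $P(d,R)=\TS(d,1/(2R))$, and
$P(d,0)=1$. Our first geometric result says that decreasing the \emph{squared} radius by
slightly more than $1$ already costs a large factor.

\begin{theorem}\label{thm:shell}
For every $\eps\in(0,1]$ there is $C_\eps$ such that if $R^2\ge1+\eps$, $d\ge2$ and
$d\ge C_\eps R^3\ln d$, then
\[
P\big(d,\sqrt{R^2-1-\eps}\,\big)\le P(d,R)/d^2 .
\]
\end{theorem}

The second concerns points that each lie on their own hyperplane and keep away from all
the others. Such a configuration is exponentially smaller than $P(d,R)$ if the average
distance between a point and a hyperplane is a small fraction of $R$.

\begin{theorem}\label{thm:matching}
There is a universal $\beta\in(0,1)$ with the following property. Let $R\ge1/\beta$,
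$d\ge2$ and $d\ge\beta^{-1}R^2\ln d$. Suppose that points
$z_1,\dots,z_n\in B_R\subset\R^d$ and functions $h_i(x)=\ip{w_i}{x}+b_i$ with
$\|w_i\|\le1$ satisfy
\[
h_i(z_i)=0,\qquad |h_i(z_j)|\ge\tfrac12\ \ (i\ne j),\qquad
\frac1{n^2}\sum_{i,j}|h_i(z_j)|\le\beta R .
\]
Then $n\le e^{-d}P(d,R)$.
\end{theorem}

These two theorems are proved in Sections~\ref{sec:ts} and~\ref{sec:matching},
independently of the learning results.

\subsection{Related work}

\subsubsection{Online learning of neural networks}

Since \cite{DMM}, mistake bounds for networks have been studied under caps on the
learner's arithmetic operations \cite{GLT}, and cumulative loss bounds have been proved
for realizable regression with ReLU networks \cite{DAMM}. These works treat different
models, and we know of no published improvement of \eqref{eq:dmm}. We keep the outer
structure of the proof in \cite{DMM}: prune the first layer, then run Weighted Majority
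\cite{LW} on experts indexed by advice, in the manner of \cite{BPS}. The experts and the
pruning bound are different.

\subsubsection{Combinations of classifiers}

A fixed Boolean combination of $g$ classes of Littlestone dimension $D$ has Littlestone
dimension $O(Dg\log g)$ \cite{GGKM}. For the VC dimension the corresponding logarithm is
necessary \cite{EA}, even for unions of halfspaces \cite{CKM}. Here $g$ can be exponential
in $d$, and our removal of the logarithm depends on the geometry of the ball.

\subsubsection{Related geometric results}

Totally separable packings were introduced in \cite{FF}. See \cite{BL} for a survey, and
\cite{NS} for their contact structure in high dimension. Configurations like those in
Theorem~\ref{thm:matching} were bounded in the plane by Cohen, Pohoata and Zakharov
\cite{CPZ}, with an exponent that Pohoata \cite{Poh} showed to be sharp. From \cite{CPZ}
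we borrow the idea of rescaling a part of the configuration in which both the points and
the directions are concentrated. Lemma~\ref{lem:decomp} is a variant of Eldan's
decomposition of a measure into pieces of small covariance \cite{Eld,EM}, with an
additional stability property. Lemma~\ref{lem:pair} is in the spirit of the density
increment argument of Frankl and R\"odl \cite{FR}. Both are proved here directly.

\section{Technical overview}

We work with margin $1/2$ in $B_R$. The first layer divides the instances into at most
$P=P(d,R)$ cells, each with a single label. We want an expert that makes $O(P)$ mistakes
and is specified by $O(P)$ bits. Specifying a hyperplane takes about $d\log R$ bits, and
almost $P$ hyperplanes may be needed, so we cannot list them all.

\paragraph{Deep cells are few.}
Call a cell deep if its convex hull contains a point of squared norm at most
$R^2-1-\eps$. A ball of radius slightly larger than $1$ in $O(\log d)$ dimensions holds
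a packing of size $d^3$. We free that many dimensions by a random projection, and
replace each deep cell by a copy of this packing. It follows that there are at most
$P/d^2$ deep cells, and we can afford to list hyperplanes that separate them from one
another.

\paragraph{The other cells contain rigid configurations.}
In a cell that is not deep, every set of instances has variance at most $1+\eps$. By
Ramsey's theorem, all but $O(1)$ of its instances complete, together with earlier ones, a
nearly regular simplex of radius at most about $1$. We call this a frame, and the expert
copies a label from the frame. A hyperplane with margin $1/2$ can barely split a frame.
It must cut off a single vertex, and it must nearly bisect the segment from that vertex
to the centroid of the others. The method works because radius $1$ is both the threshold
above which packings become exponentially large and the threshold at which frames become
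rigid.

\paragraph{Paying for hyperplanes that split frames.}
If $R$ is bounded, the bisector approximates the hyperplane on the whole ball. After a
mistake, one bit of advice then reveals a new hyperplane. If $R$ is large the
approximation is too coarse for this, but it still shows that the hyperplane passes
near the origin. Theorem~\ref{thm:matching} implies that $O(P/d^2)$ such hyperplanes
suffice, so they too can be listed.

\section{Definitions and technical background}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the
Frobenius norm, and $\|\cdot\|_*$ for the sum of singular values. Recall that
$\|XY\|_*\le\|X\|_F\|Y\|_F$ and $\|X\|_F^2\le\|X\|\,\|X\|_*$. Relative entropy
$D(\cdot\|\cdot)$ is in nats. We use two standard estimates.
\begin{enumerate}
\item[(E1)] For $0\le\alpha<1$, a uniform unit vector in $\R^m$ has inner product at
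least $\alpha$ with a fixed unit vector with probability at most $e^{-m\alpha^2/2}$
\cite[Lemma~2.2]{Ball}.
\item[(E2)] If $Q$ is the orthogonal projection onto a uniformly random subspace of
$\R^d$ of dimension $m<d$, then for fixed $v$,
$\Pr[\|Qv\|^2>5(m/d)\|v\|^2]\le e^{m(\ln5-4)/2}\le e^{-m}$ \cite[Lemma~2.2]{DG}.
\end{enumerate}

\subsection{Cuts, packings and cells}

A \emph{cut} is a function $h(x)=\ip wx+b$ with $\|w\|\le1$. It \emph{clears} a set if
$|h|\ge1/2$ on that set, and it \emph{separates} $x,x'$ if $h(x)h(x')<0$. A cut that
separates two points of $B_r$ has $|b|\le r$. A \emph{packing} is a finite set in which
every two points are separated by a cut that clears the set. Thus $P(d,r)$ is the largest
size of a packing in a ball of radius $r$ in $\R^d$. Points of a packing are at distance
at least $1$ from each other, so comparing volumes gives
\begin{equation}\label{eq:volume}
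P(d,r)\le(2r+1)^d .
\end{equation}

From now on instances lie in $B_R$, where $R=1/(2\gamma)\ge1/2$, and $P=P(d,R)$. Given a
family $G$ of affine functions, two points are in the same \emph{$G$-region} if each
member of $G$ has the same sign on both (zero counts as positive). A finite labeled
sequence is \emph{admissible}, with \emph{witness} $H$, if $H$ is a finite family of
cuts that clear its instances, and instances in the same $H$-region have the same label.
Sequences labeled by a network with margin $\gamma$ become admissible after rescaling,
with the first layer as witness. Subsequences of admissible sequences are admissible.

The instances in an occupied $H$-region form a \emph{cell}. The inequalities $h\ge1/2$
and $h\le-1/2$ pass to convex combinations. Hence one point from the convex hull of each
cell gives a packing. In particular there are at most $P$ cells.

\subsection{Weighted majority}

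An \emph{expert} is a deterministic rule that predicts a label from the past examples and
the current instance. We use the following standard consequence of \cite{LW}, as in
\cite{DMM}.

\begin{lemma}\label{lem:wm}
Let $\cE$ be a finite set of experts. Suppose that on each admissible sequence of length
$T$, some expert in $\cE$ makes at most $m$ mistakes. If $3(m+\log_2|\cE|)<T$, then
$\M(d,\gamma)<T$.
\end{lemma}

\begin{proof}
Start with unit weights and predict by weighted plurality. After a correct prediction,
forget the round. After a mistake, add the round to the history shown to the experts, and
halve the weights of those that erred. Each mistake multiplies the total weight by at
most $3/4$. If there were $T$ mistakes, their rounds would form an admissible sequence,
and so $2^{-m}\le(3/4)^T|\cE|$. This contradicts the hypothesis.
\end{proof}

\section{An online learner based on frames}\label{sec:learner}

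Let $\beta$ be the constant of Theorem~\ref{thm:matching}, and fix the universal constants
\begin{equation}\label{eq:constants}
R_0=16/\beta,\qquad \eps=(24R_0)^{-2},\qquad k=\lceil1/\eps\rceil .
\end{equation}

\begin{definition}
A cell is \emph{deep} if its convex hull contains a point of squared norm at most
$R^2-1-\eps$. A \emph{frame} consists of $k+1$ points of $B_R$, with repetitions allowed,
whose squared norms are at least $R^2-2$ and whose pairwise squared distances lie in
$[\ell-\eps,\ell]$ for some $\ell\le2+6\eps$.
\end{definition}

The \emph{variance} of a list of points is their mean squared distance from their
centroid. For $m\ge2$ points it equals $\frac12(1-\frac1m)$ times the mean of the
$\binom m2$ pairwise squared distances.

\subsection{Existence and rigidity of frames}

\begin{lemma}\label{lem:ramsey}
There is a universal $K$ such that any $K$ instances from a cell that is not deep,
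counted with repetitions, include a frame.
\end{lemma}

\begin{proof}
Any list of instances from the cell has centroid $c$ with $\|c\|^2>R^2-1-\eps$. Its
variance is therefore at most $R^2-\|c\|^2\le1+\eps$. In particular, squared norms are at
least $R^2-2$, and pairwise squared distances are at most $4(1+\eps)\le5$.

Cover $[0,5]$ by $\lceil5/\eps\rceil$ intervals of length $\eps$, and color each pair by
an interval containing its squared distance. For a suitable $K$, Ramsey's theorem gives
$k+1$ instances all of whose pairs have the same color $[\ell-\eps,\ell]$. Their mean
pairwise squared distance is at most $2(1+1/k)(1+\eps)\le2+5\eps$. Hence
$\ell\le2+6\eps$.
\end{proof}

Let $p$ be a point of a frame and $c$ the centroid of the other $k$ points. The
\emph{bisector of $p$} is the affine function
\[
\hat h_p(x)=\tfrac12\big(\|x-c\|^2-\|x-p\|^2\big)=\big\langle p-c,\;x-\tfrac{p+c}2\big\rangle .
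\]

\begin{lemma}\label{lem:rigid}
Suppose that a cut $h$ clears a frame and takes both signs on it. Then one point $p$ of
the frame is alone on its side. If the sign of $h$ is chosen so that $h(p)>0$, then
\[
\sup_{x\in B_R}|h(x)-\hat h_p(x)|\le\frac R{4R_0}
\qquad\text{and}\qquad |h(0)|\le2+\frac R{4R_0}.
\]
\end{lemma}

\begin{proof}
Let the two sides have $m\le m'$ points, and let $v$ be the centroid of the first minus
the centroid of the second. Write $h(x)=\ip wx+b$, with $h$ positive on the first side.
Then $\ip wv\ge1$, so $\|v\|\ge1$. Also, $\|v\|^2$ is the mean squared distance between
the two sides minus their two variances. Thus
\[
1\le\|v\|^2\le\ell-\frac{\ell-\eps}2\Big(2-\frac1m-\frac1{m'}\Big)
\le\eps+(1+3\eps)\Big(\frac1m+\frac1{m'}\Big).
\]
Since $1/m'\le2/k\le2\eps$, the right side is less than $1$ if $m\ge2$. So $m=1$, $m'=k$,
$v=p-c$, and $\|v\|^2\le1+6\eps$. It follows that
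\[
\|w-v\|^2\le1-2+(1+6\eps)=6\eps .
\]
Next, $h(p)\ge1/2$, $h(c)\le-1/2$ and $h(p)-h(c)\le\|v\|\le1+3\eps$, which give
$|h((p+c)/2)|\le3\eps/2$. On $B_R$ we conclude that
\[
|h-\hat h_p|\le\tfrac32\eps+2R\sqrt{6\eps}\le6R\sqrt\eps=R/(4R_0).
\]
Finally, $\|c\|^2\ge R^2-2-\ell/2\ge R^2-4$. Both $\|c\|^2$ and $\|p\|^2$ thus lie in
$[R^2-4,R^2]$, and $|\hat h_p(0)|\le2$.
\end{proof}

\subsection{The experts}

Take a $1/(8R)$-net of the unit ball and a $1/8$-net of $[-R,R]$. Together they give a set
$\cC$ of at most $(16R+1)^{d+1}$ affine functions such that every cut with $|b|\le R$ is
within $1/4$ of a member of $\cC$ throughout $B_R$. The two have the same signs on any
subset of $B_R$ that the cut clears.

The expert $\Expert_{G,J,\sigma}$ plays for $T$ rounds. Its parameters are a family
$G\subseteq\cC$, a set of rounds $J\subseteq\{1,\dots,T\}$ with $|J|\le P$, and a string
$\sigma\in\{0,1\}^P$.

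\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\centerline{$\Expert_{G,J,\sigma}$}
\smallskip
Set $F:=G$. In round $t$:
\begin{enumerate}
\item Look for rounds $s_1<\dots<s_k<t$ such that $x_{s_1},\dots,x_{s_k},x_t$ form a
frame and lie in one $F$-region. If they exist, take the lexicographically first choice
and predict $y_{s_1}$. If this prediction is wrong and $\sigma$ has an unread bit, use
the next bit to select $p\in\{x_{s_1},x_t\}$, and add the bisector $\hat h_p$ in this
frame to $F$.
\item If there are no such rounds, predict $y_s$ for the least $s\in J$ such that $s<t$
and $x_s,x_t$ lie in the same $G$-region. If there is no such $s$, predict a fixed label.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{definition}
For an admissible sequence with witness $H$, a subfamily $H_0\subseteq H$ is
\emph{sufficient} if:
\begin{enumerate}
\item[(a)] distinct deep cells lie in distinct $H_0$-regions;
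\item[(b)] in case $R\ge R_0$, any two instances that lie in distinct cells and belong to
a common frame of instances are separated by a member of $H_0$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:expert}
If an admissible sequence of length $T$ has a sufficient family $H_0$, then some
$\Expert_{G,J,\sigma}$ with $|G|\le|H_0|$ makes at most $(K+1)P$ mistakes on it.
\end{proposition}

\begin{proof}
Discard the members of $H_0$ that separate no two instances, and let $G$ consist of
approximations in $\cC$ to the rest. Let $J$ consist of the first round of each deep cell.
We choose the bits of $\sigma$ as they are read, maintaining the invariant that each cell
lies in a single $F$-region. This holds initially.

Suppose that Step~1 errs. Then $x_{s_1}$ and $x_t$ lie in distinct cells, so some $h\in H$
separates them. If $R\ge R_0$ this contradicts (b), because they lie in one $G$-region.
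If $R<R_0$, apply Lemma~\ref{lem:rigid}. The lone point $p$ is one of $x_{s_1},x_t$, and
we let the next bit select it. Then $\hat h_p$ is within $1/4$ of $h$ or of $-h$ on $B_R$,
so it divides the instances exactly as $h$ does. The invariant is preserved, and the
number of $F$-regions occupied by the whole sequence increases. By the invariant this
number is at most $P$. Hence Step~1 errs fewer than $P$ times, and $\sigma$ is long enough.

Now consider Step~2. In a deep cell it errs at most once: by (a), each round after the
first copies the label of that first round. In a cell that is not deep, fewer than $K$
rounds reach Step~2. Otherwise Lemma~\ref{lem:ramsey} would give a frame among these
rounds, and by the invariant its last round would have been handled by Step~1. So Step~2
errs at most $KP$ times.
\end{proof}

\section{A tight characterization in high dimension}\label{sec:char}

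\subsection{Upper bound of Theorem~\ref{thm:main}}

Let $C_1$ be a sufficiently large universal constant. If $C$ is large enough, the
hypothesis $d\ge C\gamma^{-3}\ln(2/\gamma)$ implies
\begin{equation}\label{eq:regime}
d\ge2\qquad\text{and}\qquad d\ge C_1R^3\ln d .
\end{equation}
The main step is to prune the first layer to far fewer than $P$ neurons.

\begin{lemma}\label{lem:prune}
Under \eqref{eq:regime}, every admissible sequence has a sufficient family of size at most
$9P/(\beta d^2)$.
\end{lemma}

\begin{proof}
Choose a point of squared norm at most $R^2-1-\eps$ in the convex hull of each deep cell.
These points form a packing, so by Theorem~\ref{thm:shell} there are at most $P/d^2$ deep
cells. (There are none if $R^2<1+\eps$.) While two deep cells are not yet separated, add
a member of $H$ that separates them. Each addition increases the number of regions
containing deep cells, so we obtain (a) with at most $P/d^2$ cuts.

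For (b), assume $R\ge R_0=16/\beta$. Let $h_1,\dots,h_n$ be an inclusion-minimal subfamily
of $H$ that separates all the pairs in (b), and write $h_i(x)=\ip{w_i}x+b_i$. It suffices
to prove $n\le8P/(\beta d^2)$, so suppose otherwise.

By minimality, for each $i$ some pair $p_i,q_i$ from (b) is separated by $h_i$ and by no
other $h_j$. This pair belongs to a frame, so $\|p_i-q_i\|\le2$, and Lemma~\ref{lem:rigid}
gives
\[
|b_i|\le2+\beta R/64\le\beta R/4 .
\]
Let $z_i$ be the zero of $h_i$ on the segment $[p_i,q_i]$. For $j\ne i$, the cut $h_i$
clears $p_j,q_j$ and has the same sign on both. Hence $|h_i(z_j)|\ge1/2$.

We next use the forest argument of \cite[Section~5]{DMM} (compare \cite{Bon}). Form a
multigraph on the cells whose $i$th edge joins the cells of $p_i$ and $q_i$. It has no
cycle, since along a cycle through edge $i$ the sign of $h_i$ would change exactly once.
Root each tree, and name the points so that $p_i$ lies in the child endpoint of edge $i$.
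Then $p_1,\dots,p_n$ lie in distinct cells and form a packing.

Fix $i$. A point $x\in B_R$ with $\ip{w_i}x\ge2$ satisfies $\|x-2w_i\|^2\le R^2-4$. By
Theorem~\ref{thm:shell}, at most $P/d^2$ of the points $p_j$ have this property, and the
same holds with $-w_i$ in place of $w_i$. Thus $|\ip{w_i}{p_j}|<2$ for all but a fraction
$2P/(d^2n)\le\beta/4$ of the indices $j$. Since
$|h_i(z_j)|\le|b_i|+2+|\ip{w_i}{p_j}|$, we get
\[
\frac1n\sum_j|h_i(z_j)|\le\frac{\beta R}4+4+\frac{\beta R}4\le\beta R .
\]
Theorem~\ref{thm:matching} now gives $n\le e^{-d}P<8P/(\beta d^2)$, a contradiction.
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $T=C_2P$ for an integer $C_2\ge1$, and let $\cE$ contain all experts with
$|G|\le g:=\lfloor9P/(\beta d^2)\rfloor$. There are at most $(|\cC|+1)^g$ choices of $G$,
at most $(eC_2)^P$ choices of $J$, and $2^P$ choices of $\sigma$. By \eqref{eq:regime},
\[
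g\log_2(|\cC|+1)\le\frac{9(d+1)\log_2(16R+2)}{\beta d^2}\,P\le P .
\]
Therefore $\log_2|\cE|\le(2+\log_2(eC_2))P$. By Lemma~\ref{lem:prune} and
Proposition~\ref{prop:expert}, on each admissible sequence of length $T$ some expert in
$\cE$ makes at most $(K+1)P$ mistakes. Choose the universal constant $C_2$ so that
$3(K+3+\log_2(eC_2))<C_2$. Lemma~\ref{lem:wm} gives $\M(d,\gamma)<C_2P$.
\end{proof}

\subsection{Lower bound of Theorem~\ref{thm:main}}

This part is due to \cite{DMM}, and its argument works in every dimension. The adversary
presents the points of a largest packing and contradicts every prediction, using two
labels. The resulting labeling is realized by a network whose first layer consists of the
separating hyperplanes, whose second layer recognizes their sign patterns, and whose
output is a disjunction.

\subsection{Proof of Theorem~\ref{thm:all}}

Use the experts without Step~1 and without $\sigma$, and allow $|G|\le P$. Fewer than $P$
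cuts separate all the cells. If $G$ approximates them and $J$ consists of the first round
of each cell, the expert makes at most $P$ mistakes. For $T\ge P$ we have
\[
\log_2|\cE|\le P(d+1)\log_2(16R+2)+P\log_2(eT/P),
\]
so Lemma~\ref{lem:wm} gives $\M(d,\gamma)=O(Pd\log(R+2))$. If $R\ge2$, then
$d\log(R+2)=O(\log P)$ by \eqref{eq:lower} below. If $R<2$, then either $d$ is bounded by
a universal constant or Theorem~\ref{thm:main} applies. \qed

\section{Adapting to the margin}\label{sec:adapt}

\begin{proposition}
For each $d$ there is a single learner that, for every $\gamma\in(0,1]$, makes at most
$4\M(d,\gamma)$ mistakes whenever the margin is at least $\gamma$.
\end{proposition}

\begin{proof}
Work in the unit ball. Learners are functions with values in the finite set $\cY$, so they
form a compact space in the product topology. Fix $j\ge0$. For each $\gamma$ with
$\M(d,\gamma)<2^j$, the learners that guarantee fewer than $2^j$ mistakes at margin
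$\gamma$ form a nonempty closed set. These sets are nested, so some learner $L_j$ belongs
to all of them. For $j=0,1,\dots$, run a fresh copy of $L_j$ until it has made $2^j$
mistakes. The process never passes the least $j$ with $2^j>\M(d,\gamma)$, and so it makes
fewer than $2^{j+1}\le4\M(d,\gamma)$ mistakes.
\end{proof}

\section{Bounds on the TS-packing number}\label{sec:ts}

\subsection{A small change of radius}

We prove Theorem~\ref{thm:shell} using two lemmas. The first records standard
constructions.

\begin{lemma}\label{lem:basic}
We have $P(d+m,\sqrt{r^2+s^2})\ge P(d,r)P(m,s)$. If $s>1$, then
$P(m,s)\ge\exp(m(1-1/s)^2/2)$.
\end{lemma}

\begin{proof}
The Cartesian product of two packings is a packing, which proves the first claim. For the
second, take a maximal set of unit vectors $u_i\in\R^m$ with pairwise inner products at
most $\alpha=1-1/s$. The caps $\{u:\ip u{u_i}\ge\alpha\}$ cover the sphere, so by (E1)
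there are at least $e^{m\alpha^2/2}$ of them. The cut $\ip{u_i}x-s+1/2$ equals $1/2$ at
$su_i$ and is at most $-1/2$ at every other $su_j$.
\end{proof}

The second lemma removes $m$ dimensions at a cost of $O(mr/d)$ in the margin. A random
projection need not behave well on all the separating hyperplanes. We make each point
responsible for only logarithmically many of them, using the light edges of a tree as in
\cite{ST}.

\begin{lemma}\label{lem:project}
Let $1\le m<d$, $10mr<d$, and $e^m\ge2(1+d\log_2(2r+1))$. Then
\[
P\Big(d-m,\frac r{1-10mr/d}\Big)\ge\frac12P(d,r).
\]
\end{lemma}

\begin{proof}
Let $X\subset B_r$ be a largest packing. Split $X$ recursively into nonempty parts, by
cuts that clear $X$, until only singletons remain. At each split, designate as
\emph{light} one part containing at most half of the points. Let $H_x$ consist of the cuts
at which $x$ enters the light part. By \eqref{eq:volume},
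$|H_x|\le\log_2|X|\le d\log_2(2r+1)$. Any two points $x,x'$ are separated by a member of
$H_x\cup H_{x'}$, namely the cut at which they part.

Choose $Q$ as in (E2), and call $v$ \emph{good} if $\|Qv\|^2\le5(m/d)\|v\|^2$. Keep $x$ if
$x$ and the gradients of all members of $H_x$ are good. By a union bound, each point is
kept with probability at least $1/2$. Fix $Q$ for which at least half the points are kept.

Let $x$ be a kept point, and let $h=\ip w\cdot+b$ belong to $H_{x'}$ for some kept $x'$.
Replacing $w$ and $x$ by $(I-Q)w$ and $(I-Q)x$ changes $h(x)$ by
$|\ip{Qw}{Qx}|\le5mr/d$. So the projected cuts keep their signs on all the projected kept
points, with margin at least $(1-10mr/d)/2$. Dividing these points and the biases by
$1-10mr/d$ gives the required packing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shell}]
Put $r^2=R^2-1-\eps$, $s^2=1+\eps/2$, and $m=\lceil6(1-1/s)^{-2}\ln d\rceil$. Then
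$P(m,s)\ge d^3$ by Lemma~\ref{lem:basic}. Choose $C_\eps$ so that the hypothesis implies
$d\ge80mR^3/\eps$. Then $m<d$, $r\le d$ and $10mr/d\le1/4$. Since $e^m\ge d^6$,
Lemma~\ref{lem:project} applies. As $(1-u)^{-2}\le1+4u$ for $0\le u\le1/4$, the new radius
$r'=r/(1-10mr/d)$ satisfies
\[
r'^2\le r^2+40mr^3/d\le r^2+\eps/2=R^2-s^2 .
\]
Hence $P(d,R)\ge P(d-m,r')P(m,s)\ge d^3P(d,r)/2\ge d^2P(d,r)$.
\end{proof}

\subsection{A large change of radius}

Multiplying the radius by a large constant gains a factor exponential in $d$. The
construction places copies of a packing on tangent planes of a paraboloid.

\begin{lemma}\label{lem:dilate}
If $d\ge2$, $r\ge1/4$ and $L\ge6$, then
\[
P(d,6L^2r)\ge\frac{(L/6)^{d-1}}{\lceil4r\rceil}\,P(d,r).
\]
\end{lemma}

\begin{proof}
In a largest packing in $B_r$, at least a $1/\lceil4r\rceil$ fraction of the points have
their last coordinate in one interval of length $1/2$. Move that coordinate to the
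midpoint of the interval. This changes the value of each cut by at most $1/4$. Dropping
the coordinate and dilating by $2$ gives a packing $X\subset B_\rho\subset\R^{d-1}$, where
$\rho=2r\ge1/2$ and $|X|\ge P(d,r)/\lceil4r\rceil$. Let $H$ consist of the constant cut
$1/2$ and, for each pair in $X$, a separating cut that clears $X$. All these cuts have
$|b|\le\rho$.

Let $U$ be a maximal subset of $B_L\subset\R^{d-1}$ with pairwise distances at least $6$.
Comparing volumes gives $|U|\ge(L/6)^{d-1}$. For $u\in U$, put
$f_u(y)=\ip uy-\rho\|u\|^2/2$. For $x\in X$ and $h\in H$, define a point of
$\R^{d-1}\times\R$ and an affine function on that space by
\[
p(u,x)=\big(x+\rho u,\ f_u(x+\rho u)\big),\qquad h_u(y,z)=h(y-\rho u)+f_u(y)-z .
\]
Then $h_u(p(u,x))=h(x)$. If $u+v$ is another member of $U$, then $\|v\|\ge6$ and
\[
h_u(p(u+v,x))=h(x+\rho v)-\ip vx-\frac{\rho\|v\|^2}2
\le\rho\Big(2+2\|v\|-\frac{\|v\|^2}2\Big)\le-2 .
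\]
So every $h_u$ has absolute value at least $1/2$ at all the points. These functions
separate every two points with the same $u$, and those obtained from the constant cut
separate points with different $u$.

Finally, change coordinates by $(y,z)\mapsto(2Ly,2z)$. If $h$ has gradient $w$, the
gradient of $h_u$ becomes $((w+u)/(2L),-1/2)$, whose norm is less than $1$. The two
components of each point now have norms at most $2L(L+1)\rho\le\frac73L^2\rho$ and
$(2L+L^2)\rho\le\frac43L^2\rho$. We have a packing of $|U||X|$ points in the ball of radius
$3L^2\rho=6L^2r$.
\end{proof}

Use Lemma~\ref{lem:basic}, Lemma~\ref{lem:dilate} with $r=1/4$, and equally spaced points
on a diameter. For $R>1$ they give, respectively, the three bounds in
\begin{equation}\label{eq:lower}
P(d,R)\ge\max\Big\{e^{d(1-1/R)^2/2},\ (R/54)^{(d-1)/2},\ 2R\Big\}.
\end{equation}
With \eqref{eq:volume}, this shows that $\log P(d,R)=\Theta(d\log R)$ for $R\ge2$.

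\section{Hyperplanes that are close to the points on average}\label{sec:matching}

We now prove Theorem~\ref{thm:matching}. We will find an $e^{-O(d)}$ fraction of the points
that, after an affine change of coordinates, forms a packing in a much smaller ball.
Lemma~\ref{lem:dilate} then gains back more than was lost.

Keep $\gamma=1/(2R)$, and put $x_j=z_j/R$ and $a_{ij}=h_i(z_j)/R$. Then
\begin{equation}\label{eq:gap}
\|x_j\|,\|w_i\|\le1,\qquad a_{ij}=\ip{w_i}{x_j-x_i},\qquad
\gamma\le|a_{ij}|\le2\quad(i\ne j).
\end{equation}
For a distribution $\pi$ on $\{1,\dots,n\}$, let $A_\pi$ and $W_\pi$ be the positive
semidefinite \emph{square roots} of the covariance matrices of $x_i$ and of $w_i$, where
$i\sim\pi$. Both have Frobenius norm at most $1$, and hence trace at most $\sqrt d$. Let
$\unif$ be the uniform distribution.

\subsection{A decomposition with stable covariances}

\begin{definition}
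A distribution $\pi$ is \emph{stable} if $\|A_\pi\|,\|W_\pi\|\le d^{-1/2}$, and every
distribution $\nu$ on the support of $\pi$ satisfies
\[
\max\big\{\|A_\nu-A_\pi\|_F^2,\ \|W_\nu-W_\pi\|_F^2\big\}\le\frac2d\,D(\nu\|\pi).
\]
\end{definition}

\begin{lemma}\label{lem:decomp}
There is a finite mixture $\unif=\sum_\theta\lambda_\theta\pi_\theta$ of stable
distributions with $\sum_\theta\lambda_\theta D(\pi_\theta\|\unif)\le2d$.
\end{lemma}

\begin{proof}
The function $\Psi(\pi)=D(\pi\|\unif)+\sqrt d\,(\tr A_\pi+\tr W_\pi)$ is continuous on the
simplex, so the convex hull of its graph is compact. Write the lowest point of this hull
above $\unif$ as a finite convex combination
$\sum_\theta\lambda_\theta(\pi_\theta,\Psi(\pi_\theta))$ with all $\lambda_\theta>0$. Then
$\sum_\theta\lambda_\theta D(\pi_\theta\|\unif)\le\Psi(\unif)\le2d$. The lower boundary of
the hull is a convex function, and it has a supporting affine function at the relative
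interior point $\unif$. This affine function is at most $\Psi$ everywhere and equals
$\Psi$ at every $\pi_\theta$.

Fix $\pi=\pi_\theta$, and restrict to distributions $\nu$ on its support. All the matrices
$A_\nu$ have range inside the range of $A_\pi$, and inverses below are taken on that
space. On it, $A_\nu$ is invertible for $\nu$ near $\pi$. The same holds for $W_\nu$.
Hence the restriction of $\Psi$ is differentiable at $\pi$, and by the previous paragraph
it lies above its tangent at $\pi$.

The term $D(\nu\|\unif)$ exceeds its tangent by exactly $D(\nu\|\pi)$. For the next term,
put $\delta=\E_\nu x_i-\E_\pi x_i$. The covariance of $x_i$ under $(1-s)\pi+s\nu$ is
$(1-s)A_\pi^2+sA_\nu^2+s(1-s)\delta\delta^\top$. So the tangent of $\tr A$ exceeds
$\tr A_\nu$ by
\[
\tr A_\pi+\tfrac12\tr\big(A_\pi^{-1}(A_\nu^2-A_\pi^2+\delta\delta^\top)\big)-\tr A_\nu
=\tfrac12\|A_\pi^{-1/2}(A_\nu-A_\pi)\|_F^2+\tfrac12\|A_\pi^{-1/2}\delta\|^2 .
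\]
The corresponding quantity for $W$ is nonnegative for the same reason. Therefore
\begin{equation}\label{eq:bregman}
D(\nu\|\pi)\ge\frac{\sqrt d}2
\Big(\|A_\pi^{-1/2}(A_\nu-A_\pi)\|_F^2+\|A_\pi^{-1/2}\delta\|^2\Big).
\end{equation}
Let $\xi$ be a unit eigenvector of $A_\pi$ with eigenvalue $\tau>0$, and take
$\nu(i)=(1+s\ip\xi{x_i-\E_\pi x})\pi(i)$ with $s\to0$. Then
$D(\nu\|\pi)=s^2\tau^2/2+O(|s|^3)$ and $\delta=s\tau^2\xi$, so \eqref{eq:bregman} gives
$\tau\le d^{-1/2}$. Thus $\|A_\pi\|\le d^{-1/2}$. Substituting this back into
\eqref{eq:bregman} gives $D(\nu\|\pi)\ge\frac d2\|A_\nu-A_\pi\|_F^2$ for every $\nu$. The
proof for $W$ is identical.
\end{proof}

\subsection{Using the margin}

The next lemma finds distributions under which the points and the gradients vary in
nearly orthogonal directions. We minimize $\E|a_{ij}|$ with an entropy penalty and a term
that forces concentration. Concentration and the gap in \eqref{eq:gap} make the sign of
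$a_{ij}$ almost constant, so $|a_{ij}|$ behaves like a bilinear function.

\begin{lemma}\label{lem:pair}
Let $\Lambda\ge1$ and $\kappa=16\gamma^{-2}\ln(8\Lambda)$. For any distributions $\pi,\pi'$
there are distributions $\mu,\nu$, on the supports of $\pi,\pi'$ respectively, with
\[
D(\mu\|\pi)+D(\nu\|\pi')\le\Lambda\,\E_{i\sim\pi',\,j\sim\pi}|a_{ij}|+4\kappa
\qquad\text{and}\qquad \|W_\nu A_\mu\|\le2/\Lambda .
\]
Here and below, $i$ and $j$ are independent.
\end{lemma}

\begin{proof}
Write $a_{ij}=\ip{u_i}{v_j}$, where $u_i=(w_i,-\ip{w_i}{x_i})$ and $v_j=(x_j,1)$ have
squared norms at most $2$. Let $(\mu,\nu)$ minimize
\[
\Omega(\mu,\nu)=D(\mu\|\pi)+D(\nu\|\pi')+\Lambda\,\E_{i\sim\nu,\,j\sim\mu}|a_{ij}|
-\kappa\|\E_\mu v_j\|^2-\kappa\|\E_\nu u_i\|^2
\]
over distributions on the two supports. The first claim follows from
$\Omega(\mu,\nu)\le\Omega(\pi,\pi')$. The last three terms of $\Omega$ are polynomials, and
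$s\ln s$ has slope $-\infty$ at zero. So $\mu$ and $\nu$ are positive on the two supports,
and all first derivatives of $\Omega$ along the simplices vanish there. Put
$\bar v=\E_\mu v_j$ and $\bar u=\E_\nu u_i$. From now on $i\sim\nu$ and $j\sim\mu$.

\emph{Concentration.} For any $\mu'$ on the support of $\mu$, the vanishing of the first
derivative gives
\[
0\le\Omega(\mu',\nu)-\Omega(\mu,\nu)=D(\mu'\|\mu)-\kappa\|\E_{\mu'}v_j-\bar v\|^2 .
\]
Let $\|\xi\|^2\le2$, and take for $\mu'$ the conditioning of $\mu$ on the event
$\ip\xi{v_j-\bar v}\ge\gamma/2$, if it is nonempty. We find that this event has probability
at most $e^{-\kappa\gamma^2/8}=(8\Lambda)^{-2}$. The same holds for $u_i$. Since
\[
a_{ij}-\ip{\bar u}{\bar v}=\ip{u_i}{v_j-\bar v}+\ip{u_i-\bar u}{\bar v},
\]
we have $|a_{ij}-\ip{\bar u}{\bar v}|<\gamma$ outside an event of probability at most
$4(8\Lambda)^{-2}$. Let $\zeta\in\{\pm1\}$ be the sign of $\ip{\bar u}{\bar v}$. Outside that
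event $\zeta a_{ij}>-\gamma$, and so $\zeta a_{ij}=|a_{ij}|$ by \eqref{eq:gap}. Consequently
\begin{equation}\label{eq:sign}
\E\big(|a_{ij}|-\zeta a_{ij}\big)^2\le16\cdot4(8\Lambda)^{-2}=\Lambda^{-2}.
\end{equation}

\emph{The second derivative.} Let $f_j$ and $g_i$ have mean zero and second moment at most
$1$. The function $s\mapsto\Omega((1+sf)\mu,(1+sg)\nu)$ has a local minimum at $0$. To its
second derivative there, the entropy terms contribute at most $2$, the middle term
contributes $2\Lambda\E[g_if_j|a_{ij}|]$, and the last two terms contribute at most $0$.
Using both $g$ and $-g$, we obtain $\big|\E[g_if_j|a_{ij}|]\big|\le1/\Lambda$. By
\eqref{eq:sign} and the Cauchy--Schwarz inequality,
\[
\big|\ip{\E[g_iw_i]}{\E[f_jx_j]}\big|=\big|\E[g_if_ja_{ij}]\big|\le2/\Lambda .
\]
For unit vectors $\xi,\xi'\in\R^d$, take $f_j=\ip{A_\mu^+\xi}{x_j-\E x_j}$ and
$g_i=\ip{W_\nu^+\xi'}{w_i-\E w_i}$, where $+$ denotes the pseudoinverse. These have mean
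zero and second moment at most $1$, and $\E[f_jx_j]=A_\mu\xi$, $\E[g_iw_i]=W_\nu\xi'$. The
second claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:matching}}

Define $\eta>0$ by $\eta^2=5\beta^{1/3}$, and put $L=1/(12\sqrt\eta)$. Fix
$\beta\le2^{-27}$ small enough that $L\ge6e^6$. Let $\Lambda=d\beta^{-1/3}$. The hypotheses
give $d\ge R^2\ge\beta^{-2}$, so $8\Lambda\le d^2$ and
\[
4\kappa\le512R^2\ln d\le512\beta d\le\beta^{2/3}d .
\]

\paragraph{The average covariances are nearly orthogonal.}
Take the mixture of Lemma~\ref{lem:decomp}, and abbreviate $A_\theta=A_{\pi_\theta}$ and
$W_\theta=W_{\pi_\theta}$. Let $\theta,\theta'$ be independent with law $\lambda$, and put
$\beta_{\theta\theta'}=\E_{i\sim\pi_{\theta'},\,j\sim\pi_\theta}|a_{ij}|$. By hypothesis,
$\E\beta_{\theta\theta'}\le\beta$. Apply Lemma~\ref{lem:pair} to
$\pi_\theta,\pi_{\theta'}$, and then use stability:
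\begin{align*}
\|W_{\theta'}A_\theta\|_*
&\le\|W_\nu A_\mu\|_*+\|W_{\theta'}-W_\nu\|_F+\|A_\theta-A_\mu\|_F\\
&\le\frac{2d}\Lambda+2\sqrt{\frac{\Lambda\beta_{\theta\theta'}+4\kappa}d}\,.
\end{align*}
By concavity, the expectation of the right side is at most
$(2+2\sqrt2)\beta^{1/3}\le\eta^2$. Stability also gives $\|W_{\theta'}A_\theta\|\le1/d$. So
the matrices $\Sigma_x=\E A_\theta^2$ and $\Sigma_w=\E W_\theta^2$ satisfy
\begin{equation}\label{eq:orth}
\tr(\Sigma_w\Sigma_x)=\E\|W_{\theta'}A_\theta\|_F^2\le\eta^2/d .
\end{equation}

\paragraph{A large concentrated subset.}
Let $N=(d\Sigma_w+\eta^2I)^{1/2}$, and let $\bar x_\theta,\bar w_\theta$ be the means of
$x_i,w_i$ under $\pi_\theta$. Draw $\theta\sim\lambda$ and then $i\sim\pi_\theta$. By
\eqref{eq:orth} and $\tr\Sigma_x\le1$,
\[
\E\|N(x_i-\bar x_\theta)\|^2=\tr(N^2\Sigma_x)\le2\eta^2,\qquad
\E\|N^{-1}(w_i-\bar w_\theta)\|^2=\tr(N^{-2}\Sigma_w)\le1 .
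\]
By Markov's inequality, with probability at least $1/2$ the index $i$ belongs to
\[
V_\theta=\big\{i:\ \|N(x_i-\bar x_\theta)\|\le3\eta,\ \
\|N^{-1}(w_i-\bar w_\theta)\|\le2\big\}.
\]
If instead $i$ is uniform and independent of $\theta$, this event has probability
$q=\E|V_\theta|/n$. The relative entropy of the first joint law with respect to the second
is at most $2d$, by Lemma~\ref{lem:decomp}. The data processing inequality gives
$\frac12\ln(1/q)-\ln2\le2d$. Hence we may fix $\theta$ with $|V_\theta|\ge ne^{-4d}/4$.

\paragraph{Rescaling.}
The numbers $\ip{\bar w_\theta}{x_i}$ lie in $[-1,1]$. Choose $V\subseteq V_\theta$, of size
at least $|V_\theta|/\lceil8R\rceil$, on which they lie in an interval of length
$\gamma/2$. For $i\in V$ define
\[
x_i'=8R\,N(x_i-\bar x_\theta),\qquad w_i'=\tfrac12N^{-1}(w_i-\bar w_\theta).
\]
Then $\|w_i'\|\le1$ and $\|x_i'\|\le r:=24\eta R$. For distinct $i,j\in V$,
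\[
|\ip{w_i'}{x_j'-x_i'}|=4R\,\big|a_{ij}-\ip{\bar w_\theta}{x_j-x_i}\big|
\ge4R\cdot\frac\gamma2=1 .
\]
So the two cuts $\ip{w_i'}{x-x_i'}\pm1/2$ clear the set $\{x_j':j\in V\}$, and each other
point of the set is separated from $x_i'$ by one of them. Thus $|V|\le P(d,r)$.

Finally, $1/4\le r\le R$ and $6L^2r=R$. Lemma~\ref{lem:dilate} gives
\[
n\le4e^{4d}\lceil8R\rceil P(d,r)
\le4\lceil8R\rceil\lceil4R\rceil\,e^{4d-6(d-1)}P(d,R)\le e^{-d}P(d,R),
\]
where the last step uses $d\ge R^2\ge\beta^{-2}$. \qed

\section{Open questions and future work}

\paragraph{Smaller dimensions.}
Does Theorem~\ref{thm:main} hold with one constant for all $d$ and $\gamma$? The exponent
$3$ comes from Theorem~\ref{thm:shell}: the projection loses about $R\log d/d$ in the
margin, while a deep cell leaves a slack of only order $1/R^2$. The rest of the proof
needs only $d\ge CR^2\ln d$.

\paragraph{The leading constant.}
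For fixed $\gamma<1/2$, does $\M(d,\gamma)/\TS(d,\gamma)$ tend to $1$ as $d\to\infty$?

\paragraph{The growth rate of the packing number.}
For small fixed $\gamma$, \eqref{eq:volume} and \eqref{eq:lower} place
$\TS(d,\gamma)^{1/d}$ between the orders $\gamma^{-1/2}$ and $\gamma^{-1}$ as
$d\to\infty$. We do not know the correct exponent.

\begin{thebibliography}{99}

\bibitem{AHHM} N.~Alon, S.~Hanneke, R.~Holzman and S.~Moran.
A theory of PAC learnability of partial concept classes. \emph{FOCS}, 2021.

\bibitem{Ball} K.~Ball.
An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry},
Cambridge University Press, 1997.

\bibitem{BPS} S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz.
Agnostic online learning. \emph{COLT}, 2009.

\bibitem{BL} K.~Bezdek and Z.~L\'angi.
On separability in discrete geometry. arXiv:2407.20169, 2024.

\bibitem{Bon} J.~A.~Bondy.
Induced subsets. \emph{J. Combin. Theory Ser. B} 12, 1972.

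\bibitem{CPZ} A.~Cohen, C.~Pohoata and D.~Zakharov.
Lower bounds for incidences. arXiv:2409.07658, 2024.

\bibitem{CKM} M.~Csik\'os, A.~Kupavskii and N.~H.~Mustafa.
Optimal bounds on the VC-dimension. arXiv:1807.07924, 2018.

\bibitem{DMM} A.~Daniely, I.~Mehalel and E.~Mossel.
Online learning of neural networks. arXiv:2505.09167, 2025.

\bibitem{DG} S.~Dasgupta and A.~Gupta.
An elementary proof of a theorem of Johnson and Lindenstrauss.
\emph{Random Structures \& Algorithms} 22, 2003.

\bibitem{DAMM} I.~Doron-Arad, I.~Mehalel and E.~Mossel.
Online realizable regression and applications for ReLU networks. \emph{COLT}, 2026.
arXiv:2602.19172.

\bibitem{EA} D.~Eisenstat and D.~Angluin.
The VC dimension of $k$-fold union. \emph{Inform. Process. Lett.} 101, 2007.

\bibitem{EM} A.~El Alaoui and A.~Montanari.
An information-theoretic view of stochastic localization. arXiv:2109.00709, 2021.

\bibitem{Eld} R.~Eldan.
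Taming correlations through entropy-efficient measure decompositions with applications to
mean-field approximation. arXiv:1811.11530, 2018.

\bibitem{FF} G.~Fejes T\'oth and L.~Fejes T\'oth.
On totally separable domains. \emph{Acta Math. Acad. Sci. Hungar.} 24, 1973.

\bibitem{FR} P.~Frankl and V.~R\"odl.
Forbidden intersections. \emph{Trans. Amer. Math. Soc.} 300, 1987.

\bibitem{GLT} J.~Geneson, M.~Li and L.~Tang.
Mistake-bounded online learning with operation caps. arXiv:2509.03892, 2025.

\bibitem{GGKM} B.~Ghazi, N.~Golowich, R.~Kumar and P.~Manurangsi.
Near-tight closure bounds for Littlestone and threshold dimensions. arXiv:2007.03668, 2020.

\bibitem{Lit} N.~Littlestone.
Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm.
\emph{Machine Learning} 2, 1988.

\bibitem{LW} N.~Littlestone and M.~K.~Warmuth.
The weighted majority algorithm. \emph{Information and Computation} 108, 1994.

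\bibitem{NS} M.~Nasz\'odi and K.~J.~Swanepoel.
Contacts in totally separable packings in the plane and in high dimensions.
\emph{J. Comput. Geom.} 13, 2022.

\bibitem{Poh} C.~Pohoata.
The sharp exponent for the minimal distance problem. arXiv:2607.20422, 2026.

\bibitem{ST} D.~D.~Sleator and R.~E.~Tarjan.
A data structure for dynamic trees. \emph{J. Comput. System Sci.} 26, 1983.

\end{thebibliography}

\end{document}
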